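# A One-Expansion Proof of the AIC Bias Formula for Complex Survey Data

Claude

*Autonomous unpublished manuscript*

The design-based AIC of Lumley and Scott rests on a formula for the bias of the maximized pseudo-log-likelihood. The usual proofs combine two Taylor expansions. We show that one is enough. With unbiased weights, the bias is exactly the expected drop in the pseudo-log-likelihood when its maximizer is replaced by the estimate from an independent repetition of the survey. Given asymptotic normality of the estimator and consistency of the observed information, one expansion shows that the scaled drop has a limiting distribution whose mean is the trace of the design effect matrix. The formula holds for the actual expectations if and only if the scaled drop is asymptotically uniformly integrable. An example shows that this condition, left implicit in the original proof, cannot be omitted.

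KEY WORDS: AIC; Design effect; Pseudo-likelihood; Symmetrization; Uniform integrability.

## 1. INTRODUCTION

A fitted model looks better on the sample used to fit it than on the population, and AIC (Akaike 1974) corrects for the difference. Takeuchi (1976) found the correction for misspecified models. Lumley and Scott (2015) extended it to complex surveys: their Theorem 1 identifies the bias as $\operatorname{tr}(\Delta)/n$, where $\Delta$ is a design effect matrix and $n$ is the sample size. That theorem is the basis of their criterion dAIC.

The proofs we know all pass through the population parameter. Lumley and Scott, following Claeskens and Hjort (2008), expand the difference between the sample and population log-likelihoods about that parameter, expand the score, and substitute one result into the other. The shortest textbook argument splits the bias into three terms, one with mean zero and two that each need an expansion (Konishi and Kitagawa 2008; Kitagawa 2025).

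In this paper, we compare the estimate with a second estimate, obtained from an independent repetition of the survey. The bias then becomes the mean of a single nonnegative term, and only the sample log-likelihood has to be expanded. The population log-likelihood is never differentiated. We use the two limit conditions of Lumley and Scott, together with unbiasedness of the weighted log-likelihood, which their proof also uses. We also determine exactly when the final passage to expectations is valid, and illustrate with two examples.

## 2. BASIC SETUP

We keep the framework of Lumley and Scott (2015). A finite population of $N$ units is generated from a density $g(y,x)$, and a probability design selects a sample $s$ of size $n$ with weights $w_i$. Expectations cover both stages. For a model $\{f_\theta(y\mid x):\theta\in\Theta\subset\mathbb R^p\}$, which may be misspecified, put

$$
\ell(\theta)=E_g[\log f_\theta(y\mid x)],\qquad
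\hat\ell(\theta)=\frac1N\sum_{i\in s}w_i\log f_\theta(y_i\mid x_i).
$$

Let $\hat\theta$ be a measurable maximizer of $\hat\ell$. Let $\theta^*$ be the unique maximizer of $\ell$, an interior point of $\Theta$ with $\ell(\theta^*)$ finite. The log-density is jointly measurable and has continuous second derivatives in $\theta$ on a fixed neighborhood of $\theta^*$. Write

$$
\hat{\mathcal J}(\theta)=-\nabla^2\hat\ell(\theta),\qquad 
\mathcal I=-\nabla^2\ell(\theta^*),\qquad \Delta=\mathcal I V,
$$

where $V$ is the covariance matrix of the normal limit of $\sqrt n(\hat\theta-\theta^*)$. Our proof uses $\mathcal I$ only as the limit of $\hat{\mathcal J}$.

We call the weights *unbiased* if $E[\hat\ell(\theta)]=\ell(\theta)$ for each fixed $\theta$. Inverse inclusion probabilities have this property. Lumley and Scott invoke it at the unknown point $\theta^*$. As a property of the weights that holds whichever model is fitted, this is the same requirement, because each $f_\theta$ is the best member of the family containing it alone. Remark 1 in the appendix covers unbiasedness at $\theta^*$ only.

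The quantity to be evaluated is the bias

$$
\beta_n=E[\hat\ell(\hat\theta)]-E[\ell(\hat\theta)].
$$

Theorem 1 of Lumley and Scott states that

$$
\beta_n=\frac1n\operatorname{tr}(\Delta)+o_p(n^{-1}). \tag{1}
$$

Adding twice an estimate of $\operatorname{tr}(\Delta)$ to $-2n\hat\ell(\hat\theta)$ gives dAIC.

## 3. THE BIAS CORRECTION

### 3.1 Repeating the survey

Imagine that the whole experiment, including the generation of the population, is repeated independently and gives the estimate $\hat\theta'$. The two estimates have the same distribution, and $\hat\theta'$ is independent of $\hat\ell$. With unbiased weights, therefore,

$$
E[\ell(\hat\theta)]=E[\ell(\hat\theta')]=E[\hat\ell(\hat\theta')].
$$

So, at every sample size,

$$
\beta_n=E[G],\qquad\text{where } G=\hat\ell(\hat\theta)-\hat\ell(\hat\theta')\ge0. \tag{2}
$$

Now $G$ is the drop of one function from its own maximum, so its expansion has no linear term:

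$$
G=\tfrac12(\hat\theta-\hat\theta')^T\{\mathcal I+o_p(1)\}(\hat\theta-\hat\theta').
$$

The difference of two independent estimates has asymptotic covariance $2V/n$. The factor $2$ cancels the $\frac12$, and

$$
nG\xrightarrow{d}Z^T\mathcal IZ,\qquad Z\sim N(0,V),\qquad E[Z^T\mathcal IZ]=\operatorname{tr}(\Delta). \tag{3}
$$

This is the whole argument. Section A.1 gives the details.

### 3.2 The remainder

Since $\beta_n$ is not random, the remainder in (1) can be read in two ways.

On the customary reading, terms that are negligible in probability are discarded and the mean is taken in the limiting distribution. Then (1) says that $n\beta_n$ is the expectation of a variable converging in distribution to $Z^T\mathcal IZ$. This is what the original argument establishes, and it is what (2) and (3) assert. No further condition is needed.

On the literal reading, (1) says that $n\beta_n\to\operatorname{tr}(\Delta)$. This does not follow from convergence in distribution, and section 4.2 shows that it can be false. The need for uniform integrability at this step is well known; see, for example, Yonekura, Beskos, and Singh (2021). Because $G\ge0$, asymptotic uniform integrability of $nG$ is necessary as well as sufficient. Under our three conditions, we therefore obtain the literal statement in every case in which it is true. Section A.2 gives a sufficient condition in terms of moments of weighted means.

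## 4. EXAMPLES

In the first example the calculation is exact. In the second, the literal reading of (1) fails.

### 4.1 A weighted mean

Fit the model $N(\theta,1)$, $\theta\in\mathbb R$, using unbiased weights that sum to $N$. Then $\hat\theta$ is the weighted mean and $G=\frac12(\hat\theta-\hat\theta')^2$. By (2), $\beta_n=\operatorname{Var}(\hat\theta)$ for any such design and any sample size.

### 4.2 A regression with infinite bias

Let $x=e^{-1/u}$, with $u$ uniform on $(0,1)$, and let $y\sim N(0,1)$ be independent of $x$. Fit the correctly specified model $N(\theta x,1)$, $\theta\in\mathbb R$, to a simple random sample with weights $N/n$. The data have moments of all orders, and the log-likelihood is a concave quadratic.

With $m=E[x^2]$, we have $\ell(\theta)=\ell(0)-m\theta^2/2$ and $\hat{\mathcal J}=n^{-1}\sum x_i^2\xrightarrow{p}m$. Given the covariates, $\hat\theta\sim N(0,1/\sum x_i^2)$. Hence conditions R0–R2 of the appendix hold, with $\mathcal I=m$, $V=1/m$ and $\Delta=1$.

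For $0<t<1$, all the sampled $u_i$ lie below $t$ with probability $t^n$, and then $\sum x_i^2\le ne^{-2/t}$. Thus

$$
E[\hat\theta^2]=E\Big[1\Big/\sum x_i^2\Big]\ge t^ne^{2/t}/n .
$$

Letting $t\to0$ gives $E[\ell(\hat\theta)]=-\infty$, whereas $E[\hat\ell(\hat\theta)]=\ell(0)+1/(2n)$. So $\beta_n=\infty$ for every $n$, and no argument can deduce the literal reading of (1) from R0–R2 alone.

## 5. DISCUSSION

Table 1 compares the three proofs. The only step that we add is one change in the order of integration. The question of uniform integrability arises in all three.

**Table 1. Ingredients of Three Proofs**

| | Lumley and Scott | Three-term argument | This paper |
|---|---|---|---|
| Functions expanded | $\hat\ell-\ell$ and $\nabla\hat\ell$ | $\hat\ell$ and $\ell$ | $\hat\ell$ |
| Second derivatives of $\ell$ | used | used | not used |
| Population score equation | used | used | not used |
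| Mean-zero term to separate | yes | yes | no |

The devices involved are old. An independent copy of the sample underlies symmetrization arguments (Vapnik and Chervonenkis 1971), and the target of AIC is commonly written as the expected log-likelihood of fresh data (Burnham and Anderson 2002). Our step is to fit the model to the fresh data and evaluate that fit on the original sample.

The closest work we know is that of Cavanaugh and Shumway (1997), studied further by Shibata (1997). They estimate the bias by twice the average drop in the original log-likelihood at bootstrap estimates, and justify the doubling asymptotically. With a true replicate, no doubling is needed and the identity is exact. We have not seen (2) used to derive the penalty, although it is elementary enough to have been noticed before. For surveys, Holbrook, Lumley, and Gillen (2020) give a different interpretation of dAIC, as a covariance penalty in generalized linear models with canonical link.

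Rescaled or calibrated weights may be only approximately unbiased, and a weighting bias of order $1/n$ is as large as the correction itself. Neither the original proof nor ours removes such a term. We have not considered the separate results of Lumley and Scott on cross-validation and BIC.

## Appendix A: Asymptotics

Limits are taken along a sequence of populations and designs with $n\to\infty$, in the setting of section 2. The conditions are as follows; R1 and R2 are those of Lumley and Scott.

**R0.** $E[\hat\ell(\theta)]=\ell(\theta)$ for each fixed $\theta\in\Theta$.

**R1.** $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N(0,V)$.

**R2.** $\hat{\mathcal J}(\theta_n)\xrightarrow{p}\mathcal I$ for every sequence of estimators with $\theta_n\xrightarrow{p}\theta^*$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. As before, $\hat\theta'$ is a copy of $\hat\theta$ independent of the original population and sample, and $G=\hat\ell(\hat\theta)-\hat\ell(\hat\theta')\ge 0$.

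### A.1 The bias formula

**Lemma 1.** *Under R0, $\beta_n=E[G]$, where both sides may be $+\infty$.*

*Proof.* The difference $\beta_n$ is well defined, because $\hat\ell(\hat\theta)$ is bounded below by the integrable variable $\hat\ell(\theta^*)$, and $\ell(\hat\theta)\le\ell(\theta^*)$. For fixed $\theta$, R0 gives

$$
E[\hat\ell(\hat\theta)-\hat\ell(\theta)]=E[\hat\ell(\hat\theta)]-\ell(\theta).
$$

Integrate over $\theta$ with respect to the common distribution of $\hat\theta$ and $\hat\theta'$. The right side becomes $\beta_n$. The left side becomes $E[G]$, by independence and Tonelli's theorem. ∎

**Theorem 1.** *Assume R0–R2. Then $n\beta_n=E[nG]$, and $nG$ converges in distribution to $W=Z^T\mathcal IZ$, where $Z\sim N(0,V)$ and $E[W]=\operatorname{tr}(\Delta)$. Moreover,*

$$
E[\hat\ell(\hat\theta)]=E[\ell(\hat\theta)]+\frac1n\operatorname{tr}(\Delta)+o(n^{-1}) \tag{4}
$$

*if and only if $nG$ is asymptotically uniformly integrable, that is,*

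$$
\lim_{K\to\infty}\limsup_{n\to\infty}E[(nG-K)_+]=0. \tag{5}
$$

*Proof.* The first assertion is Lemma 1. Put $Z_n=\sqrt{n/2}\,(\hat\theta-\hat\theta')$. By R1 and independence, $Z_n\xrightarrow{d}Z$. With probability tending to one, both estimates lie in the ball $|\theta-\theta^*|\le n^{-1/4}$. On that event, for large $n$, we have $\nabla\hat\ell(\hat\theta)=0$, and Taylor's theorem gives

$$
nG=Z_n^T\hat{\mathcal J}(\tilde\theta)Z_n
$$

for some $\tilde\theta$ in the ball. The maximum of $\|\hat{\mathcal J}-\mathcal I\|$ over the ball is $o_p(1)$, by R2 applied at the lexicographically first point attaining it. Hence $nG=Z_n^T\mathcal IZ_n+o_p(1)\xrightarrow{d}W$, and $E[W]=\operatorname{tr}(\mathcal IV)$.

For the last assertion, take $K>0$ and write

$$
n\beta_n=E[\min(nG,K)]+E[(nG-K)_+].
$$

Since $nG\ge0$, the first term tends to $E[\min(W,K)]$ as $n\to\infty$, and this limit increases to $\operatorname{tr}(\Delta)$ as $K\to\infty$. So $n\beta_n\to\operatorname{tr}(\Delta)$ exactly when (5) holds. ∎

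### A.2 The conditions

Nothing in this section is needed for Theorem 1.

**Remark 1.** Suppose that R0 is granted only at $\theta^*$, and that $\ell$ is twice continuously differentiable near $\theta^*$. Then $\beta_n=E[D]$, where

$$
D=\{\hat\ell(\hat\theta)-\hat\ell(\theta^*)\}+\{\ell(\theta^*)-\ell(\hat\theta)\}\ge0 .
$$

Each term in braces is the drop of a function from its maximum. Under R1 and R2, the expansion above shows that each equals $\frac12(\hat\theta-\theta^*)^T\mathcal I(\hat\theta-\theta^*)+o_p(n^{-1})$. Thus $nD\xrightarrow{d}W$, and Theorem 1 holds with $D$ in place of $G$. This variant is the textbook argument.

The next result verifies (5) by standard M-estimation bounds. Write $B=\hat\ell-\ell$, so that $\nabla B$ and $\nabla^2B$ are the estimation errors of weighted means.

**Proposition 1.** *Let $\Theta$ be compact and convex, let $\ell$ and $\hat\ell$ be twice continuously differentiable on a neighborhood of $\Theta$, and let $\mathcal I$ be positive definite. Suppose that, for some $q>\max(p,2)$,*

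$$
\sup_{\theta\in\Theta}E\big[\,|\nabla B(\theta)|^q+\|\nabla^2B(\theta)\|^q\big]=O(n^{-q/2}).
$$

*Then (5) holds. Under R0–R2, so does (4).*

*Proof.* We use Sobolev's inequality (Adams and Fournier 2003, Theorem 4.12) in the following form. If $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior and $q>p$, then there is a constant $C$ such that every continuously differentiable $v$ satisfies

$$
\max_\Theta|v|^q\le C\int_\Theta(|v|^q+|\nabla v|^q)\,d\theta .
$$

Applying this to the components of $\nabla B$ shows that $S=\max_\Theta|\nabla B|$ has $E[S^q]=O(n^{-q/2})$.

There is an $a>0$ with $\ell(\theta^*)-\ell(\theta)\ge a|\theta-\theta^*|^2$ on $\Theta$. Near $\theta^*$ this follows from positive definiteness, and elsewhere from compactness and uniqueness of the maximizer. Since $\hat\ell(\hat\theta)\ge\hat\ell(\theta^*)$,

$$
a|\hat\theta-\theta^*|^2\le\ell(\theta^*)-\ell(\hat\theta)\le B(\hat\theta)-B(\theta^*)\le S|\hat\theta-\theta^*| .
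$$

Hence $|\hat\theta-\theta^*|\le S/a$ and $\ell(\theta^*)-\ell(\hat\theta)\le S^2/a$. The same bounds hold for $\hat\theta'$, with the replicate $S'$ of $S$. Therefore

$$
G\le B(\hat\theta)-B(\hat\theta')+\ell(\theta^*)-\ell(\hat\theta')\le (S^2+SS'+S'^2)/a .
$$

So $E[(nG)^{q/2}]=O(1)$. Since $q>2$ and $E[(nG-K)_+]\le K^{1-q/2}E[(nG)^{q/2}]$, condition (5) follows. ∎
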